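# Reconstructing the root of an imprecise Markov tree: the price of epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much imprecision a Markov tree can tolerate before its leaves become useless for guessing its root. We consider binary variables on a tree in which every non-terminal node has $d\ge3$ children, and where the conditional mean of a variable lies within $\delta$ of $\theta$ times its mother's value. Under epistemic irrelevance, some $\delta>0$ is tolerated at all depths if and only if $\kappa=d\theta^2>1$. For fixed $\kappa>1$, the critical imprecision is $d^{-\Theta(\log\log d)}$, whereas under strong independence it is $d^{-\Theta(1)}$. When $\kappa$ grows slowly, we also find the leading constant in the exponent.

## 1. Introduction

Imprecise Markov trees were introduced by De Cooman, Hermans, Antonucci and Zaffalon [1]. They are credal trees whose Markov condition uses *epistemic irrelevance* instead of *strong independence*. This choice allows updating in linear time, for a task that is NP-hard under strong independence [2].

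The choice has a cost when evidence travels against the arrows. It is shown in [1] that extra observations can dilate beliefs about an ancestor. In experiments on chains, the posterior intervals for the root were also much wider than under strong independence.

In a long noisy chain, the leaf says almost nothing about the root in any case. Branching changes this. Suppose each node passes its sign to $d$ children, each with correlation $\theta$. Then arbitrarily distant leaves remain informative about the root exactly when
$$\kappa:=d\theta^2>1 .$$
This is the *Kesten–Stigum threshold* [3, 4, 5]. Our question is: does this information survive in an imprecise Markov tree, and if so, up to what amount of imprecision?

We show that it survives everywhere above the threshold. We also determine the order of the exponent of the critical imprecision for large $d$. It is smaller than under strong independence by more than any power of $d$.

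Other kinds of robustness have been studied. The threshold withstands independent noise on the leaves [6], and it can be approached by recursive majority votes over blocks of levels [7]. Likelihood methods tolerate misestimated flip probabilities when these are small [8]. Moitra, Perry and Wein [9] show that a monotone adversary moves the threshold on Poisson trees. They, and Hopkins and Li [10], give estimators that resist adversaries once $\kappa$ is at least of order $\log d$. Those adversaries need not respect any irrelevance condition. Our model allows asymmetric and dependent perturbations at every node, subject to such conditions, and we work down to $\kappa=1$.

In Section 2, we describe the model and formulate the problem. In Section 3, we build an estimator that works for small imprecision. In Section 4, we show how larger imprecision can hide the root. We combine these bounds in Section 5, which contains our main result, Theorem 6. The proofs are in the Appendix.

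## 2. The reconstruction problem

### 2.1. Notation

Let $T_n$ be the complete $d$-ary tree of depth $n$, with root $\square$. We write $m(s)$ for the mother of a node $s$, and ${\downarrow}s$ for the sub-tree with root $s$. Each variable $X_s$ takes values in $\{-1,1\}$. A *gamble* is a real-valued function; see [11] for background on lower previsions. Logarithms without a base are natural.

### 2.2. Local and global models

Fix $0<\theta<1$ and $0\le\delta<1-\theta$. The root is uniformly distributed. For $s\ne\square$, the local credal set given $X_{m(s)}=x$ consists of all mass functions with mean in $[\theta x-\delta,\theta x+\delta]$. We call the model with $\delta=0$ the *precise tree*.

The global lower prevision $\underline P$ is the one constructed in [1, Section 4], by alternating independent natural extension and marginal extension. We need its credal set. Define the *innovations* $\xi_s:=X_s-\theta X_{m(s)}$. Let $\mathcal M_n(x)$ be the set of mass functions $P$ for $X_{T_n}$ under which $X_\square=x$ and
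$$\bigl|E_P(\xi_s\mid X_{T_n\setminus{\downarrow}s})\bigr|\le\delta\quad\text{for all }s\neq\square. \tag{1}$$
This description is standard for credal nets under epistemic irrelevance [12, 13]. We record the properties we use.

**Proposition 1.**

1. *The model $\underline P(\cdot\mid X_\square=x)$ is the lower envelope of $\mathcal M_n(x)$.*
2. *Let $P\in\mathcal M_n(x)$ and let ${\downarrow}s$ have depth $h$. Given $X_s=y$ and $X_{T_n\setminus{\downarrow}s}$, the law of $X_{{\downarrow}s}$ belongs to $\mathcal M_h(y)$.*
3. *Let $P\in\mathcal M_n(x)$ and $Q_y\in\mathcal M_h(y)$ for $y=\pm1$. Grafting a sub-tree with law $Q_{X_u}$ onto each leaf $u$, conditionally independently, gives an element of $\mathcal M_{n+h}(x)$.*

### 2.3. What should be measured?

One might update on the leaves using regular extension, as in [1]. But then dilation is asymptotically complete for every $\delta>0$.

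**Proposition 2.** *For $n\ge1$ and any observed values of the leaves, the posterior lower probability of either root value is at most $\bigl(\frac{1+\theta}{1-\theta}\bigr)^d(1-\delta/2)^{d^n}$.*

We therefore evaluate a guessing rule before the observation is made. A gamble $f$ on the leaves with $|f|\le1$ prescribes the guess $+1$ with probability $(1+f)/2$. The best lower probability of a correct guess is $(1+\alpha_n)/2$, where
$$\alpha_n:=\max_f\underline P(X_\square f)=\max_f\frac12\Bigl[\min_{P\in\mathcal M_n(1)}E_P(f)-\max_{P\in\mathcal M_n(-1)}E_P(f)\Bigr].$$

The *advantage* $\alpha_n$ is non-increasing in $\delta$. It is also non-increasing in $n$, because we can average a rule over a precise last level. It never exceeds the total variation distance between the leaf marginals of any $P_+\in\mathcal M_n(1)$ and $P_-\in\mathcal M_n(-1)$.

**Definition.** The root is *reconstructible* if $\inf_n\alpha_n>0$. The *critical imprecision* $\delta_{\rm epi}(d,\theta)$ is the supremum of the $\delta\in[0,1-\theta)$ for which this holds, with $\sup\emptyset=0$.

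We define $\delta_{\rm str}(d,\theta)$ in the same way under strong independence. There, $\underline P$ is replaced by the lower envelope of all Bayesian trees whose local models lie in the given credal sets. These trees satisfy (1), so $\delta_{\rm epi}\le\delta_{\rm str}$.

## 3. Constructing a robust estimator

### 3.1. Averaging and flattening

Assume that $\kappa>1$. In the precise tree, the sum of the leaves divided by $(d\theta)^n$ is an unbiased estimator of $X_\square$ with bounded variance. Imprecision can shift its mean by $\delta\theta^{-n}$. We therefore interrupt the averaging regularly with a step that suppresses bias. Working in blocks goes back to [7], and the extra step is in the spirit of higher-order Neyman orthogonality [14].

Fix integers $L\ge0$ and $q\ge2$ with $2q-1\le d$. Let $p$ be the odd polynomial with $p(1)=1$ whose derivative is proportional to $(1-t^2)^{q-1}$. It is flat at $\pm1$:
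$$p(1+u)=1+\sum_{j=q}^{2q-1}c_ju^j .$$
Let $\Phi$ be the symmetric multi-affine polynomial in $d$ variables with $\Phi(t,\dots,t)=p(t/\theta)$.

For a child $c$ of the root, and a gamble $f$ on a tree with $L+1$ fewer levels, let
$$A_cf:=(d\theta)^{-L}\sum_u f^u .$$
Here $u$ ranges over the nodes $L$ levels below $c$, and $f^u$ is the copy of $f$ on ${\downarrow}u$. Our estimator at depth $h(L+1)$ is defined recursively by
$$U_0:=X_\square,\qquad U_{h+1}:=\Phi\bigl((A_cU_h)_c\bigr). \tag{2}$$
It depends only on the leaves.

### 3.2. The role of the hidden variables

Under strong independence, expectation commutes with $\Phi$, so each block raises the bias to the power $q$. Under epistemic irrelevance, this argument fails. The immediate bound on the mean of a product of errors is the bias of one factor times the *size* of the others, and that does not contract.

However, (1) conditions on hidden variables as well as on leaves. We may therefore use the hidden variables to split the error. If we delete the innovations of the top $j$ blocks, the remainder has size about $2^{-q^j}$. The deleted part has bias at most $\delta$ times a factor that is exponential in $j$. The remainder becomes negligible after about $\log_q\log d$ blocks.

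To state the result, let
$$\sigma:=2+\frac4{1-\kappa^{-1/2}},\qquad g(r):=2\sum_{j=q}^{2q-1}|c_j|\Bigl(r\sqrt{j/\kappa}\Bigr)^j .$$

**Theorem 3.** *Suppose that $g(\sigma)\le\kappa^{L/2}/2$. Let $N:=d^{L+1}$ and $J:=\lceil\log_q\log_2(36N)\rceil$. The root is reconstructible under epistemic irrelevance if*
$$\delta\le\frac{1}{72(L+1)N\,(qN)^{J/2}},$$
*and under strong independence if $\delta\le 1/(36(L+1)N)$.*

## 4. Hiding the root

We now show that the double logarithm cannot be avoided. Throughout this section, $\kappa\ge1$ and $\theta\le1/2$.

### 4.1. Observations

Let $W=(W_+,W_-)$ be a pair of mass functions on a finite set, with strictly positive average. Suppose each leaf $u$ independently emits an observation with law $W_{X_u}$. Later, this observation will be the leaf configuration of a grafted sub-tree.

Starting from $W_{0,x}:=W_x$, define
$$\pi_k:=\frac{W_{k,+}+W_{k,-}}2,\qquad \Delta_k:=\frac{W_{k,+}-W_{k,-}}2,$$
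$$V_{k,x}:=\pi_k+\theta x\Delta_k,\qquad W_{k+1,x}:=V_{k,x}^{\otimes d}.$$
In the precise tree, $V_{k,x}$ is the law of the observations $O$ in a sub-tree of depth $k$ whose mother has value $x$. Note that $V_{k,x}\ge\pi_k/2$.

For a complex function $\nu$ and a positive mass function $\pi$, let $\|\nu\|_\pi^2:=\sum|\nu|^2/\pi$. We measure the information in $W$ by $a(W):=\|\Delta_0\|_{\pi_0}\le1$. By Cauchy–Schwarz, $a(W)$ bounds the total variation distance between $W_+$ and $W_-$. We also let
$$a_k:=\min\{1,(2\kappa)^{k/2}a(W)\}.$$

### 4.2. Seeds and their effects

We want to coordinate tiny perturbations of many leaves. These must not reveal hidden variables elsewhere in the tree, as that could violate (1). So we draw in advance a value of each leaf for *every* possible configuration of its ancestors, and perturb only the law of this table. This is the response-variable device of Balke and Pearl [15].

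Formally, a *$0$-seed of type $x$* is a sign with mean $\theta x$. A *$(k+1)$-seed*, of either type, is a pair $\omega=(\omega^+,\omega^-)$, where $\omega^y$ is a list of $d$ $k$-seeds of type $y$. All $2d$ of these are independent.

A node $c$ that is $k$ levels above the leaves, and whose mother has value $x$, uses a $k$-seed $\omega$ of type $x$ as follows. If $k=0$, then $X_c:=\omega$. Otherwise, $X_c$ is drawn with mean $\theta x$, independently of $\omega$, and its children receive the seeds in the list $\omega^{X_c}$. This reproduces the precise tree.

The *effect* of a gamble $\varphi$ on the seed is the function
$$o\mapsto E\bigl(\varphi(\omega)\,\mathbb I_{\{O=o\}}\bigr).$$
If $\varphi$ is centred and $\varphi\geq-1$, reweighting the seed by $1+\varphi$ adds this effect to $V_{k,x}$. The *cost* of $\varphi$ is the norm
$$|\varphi|_k:=\max\{\max|\varphi|,\ \theta^{-k}\operatorname{Lip}\varphi\},$$
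where $\operatorname{Lip}\varphi$ is the largest change caused by flipping one sign in the seed.

The mother's value enters $V_{k,x}$ through $\Delta_k$. The crucial fact is that $\Delta_k$ can be imitated at a cost that does not depend on $d$.

**Proposition 4.** *Let $B_k:=32^{(164\kappa)^k}$. For all integers $k,i\ge0$, there is a function $\Gamma_{k,i}$ with*
$$\|\Delta_k-\Gamma_{k,i}\|_{\pi_k}\le4^{-i}a_k$$
*that is, for each type $x$, the effect of a centred gamble $\varphi_{k,i,x}$ with $|\varphi_{k,i,x}|_k\le B_k^{\,i}$.*

Subtracting such an imitation once every $k+1$ levels gives the following.

**Theorem 5.** *Let $\kappa\geq1$, and let $k\ge1$ be an integer with $(328\kappa)^{k+1}\le\log(1/\theta)$. If $\delta\ge\theta^k$, then under epistemic irrelevance*
$$\alpha_n\le2^{-\lfloor n/(k+1)\rfloor}\quad\text{for all }n.$$

## 5. The critical imprecision, and a comparison with strong independence

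Theorems 3 and 5 together answer our question.

**Theorem 6.** *Let $d\ge3$ and $\kappa=d\theta^2$.*

1. *$\delta_{\rm epi}(d,\theta)>0$ if and only if $\kappa>1$.*
2. *If $\kappa>1$ is fixed and $d\to\infty$, then*
$$\delta_{\rm epi}=d^{-\Theta(\log\log d)}\qquad\text{and}\qquad\delta_{\rm str}=d^{-\Theta(1)},$$
*with implied constants that depend only on $\kappa$.*
3. *If $d\to\infty$ and $\kappa\to\infty$ with $\log\kappa=o(\log\log d)$, then*
$$\log\frac1{\delta_{\rm epi}}=(1+o(1))\,\frac{\log d\,\log\log d}{2\log\kappa},$$
*while $\delta_{\rm str}\ge1/(36d)$ for all large $d$.*

For instance, fix $\kappa>1$ and a sufficiently large constant $C$, and take $\delta=d^{-C}$ with $d$ large. Under strong independence, some rule beats a fair coin by a margin that is uniform in the depth. Under epistemic irrelevance, with the same local models, the best margin tends to zero. The gap found numerically in [1] therefore has a counterpart that affects every decision rule, however it is computed.

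## 6. Conclusions

Epistemic irrelevance preserves the Kesten–Stigum threshold for sufficiently small imprecision. The information that survives is invisible to updating, which becomes vacuous, but it can be extracted by the message-passing rule (2). At fixed $\kappa$, the imprecision tolerated is smaller than any power of the degree.

Several questions remain. Our estimator needs three children per node, so the case $d=2$ is open. We have not determined the leading constant in the exponent for fixed $\kappa$, nor treated larger state spaces. Finally, our numerical constants are crude, so the separation is established only for very large $d$.

## References

1. G. de Cooman, F. Hermans, A. Antonucci, M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *Int. J. Approx. Reason.* 51, 2010. arXiv:1008.2514.
2. D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artif. Intell. Res.* 50, 2014.
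3. H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.
4. P. M. Bleher, J. Ruiz, V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79, 1995.
5. W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
6. S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.
7. E. Mossel. Recursive reconstruction on periodic trees. *Random Struct. Algorithms* 13, 1998.
8. D. Clancy Jr., H. Lyu, S. Roch, A. Sly. Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208.
9. A. Moitra, W. Perry, A. S. Wein. How robust are reconstruction thresholds for community detection? arXiv:1511.01473.
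10. S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.
11. P. Walley. *Statistical Reasoning with Imprecise Probabilities.* Chapman and Hall, 1991.
12. F. G. Cozman. Credal networks. *Artif. Intell.* 120, 2000.
13. J. De Bock. Credal networks under epistemic irrelevance. arXiv:1701.08661.
14. L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal machine learning: power and limitations. *ICML*, 2018.
15. A. Balke, J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
16. G. de Cooman, E. Miranda, M. Zaffalon. Independent natural extension. *Artif. Intell.* 175, 2011.
17. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.

## Appendix A. Proofs

### A.1. The model

**Proof of Proposition 1.** Since $\delta<1-\theta$, the chain rule shows that every configuration with the prescribed root value has positive probability.

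If $u$ lies strictly below $s$, then $T_n\setminus{\downarrow}u$ is the union of $T_n\setminus{\downarrow}s$ and ${\downarrow}s\setminus{\downarrow}u$. So the constraints (1) for these $u$ are equivalent to the conclusion of statement 2.

For statement 1, we use two known descriptions.

- The credal set of an independent natural extension consists of the joints under which each variable's law, given any positive-probability value of all the others, lies in its marginal credal set [16].
- The credal set of a marginal extension consists of the joints whose marginal and conditionals lie in the respective credal sets [11, Section 6.7].

By induction on $n$, the global credal set given $X_\square=x$ is therefore described as follows. For each child $c$ of the root, and given $X_{T_n\setminus{\downarrow}c}$, the mean of $X_c$ is within $\delta$ of $\theta x$, and the law of $X_{{\downarrow}c}$ given also $X_c=y$ is in $\mathcal M_{n-1}(y)$. By the equivalence above, this is (1).

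For statement 3, first let $s\in T_n$. Given $X_{T_n\setminus{\downarrow}s}$, the grafts outside ${\downarrow}s$ are independent of $X_s$, so (1) is preserved. For a new node, (1) holds because each graft is independent of everything else given its own root. ∎

**Proof of Proposition 2.** Let $y$ be the observed leaf configuration, and fix a root value $x$. Let $P_{-x}$ be the precise tree with root value $-x$. Let $P_x$ be the precise tree with root value $x$, modified so that each leaf $u$ has conditional mean $\theta X_{m(u)}-\delta y_u$. Both satisfy (1).

The modification multiplies the probability of $y$ by at most $(1-\delta/2)^{d^n}$. In the precise tree, changing the root value multiplies it by at most $((1+\theta)/(1-\theta))^d$. Regular extension is here the lower envelope of the Bayesian posteriors, so the lower probability of $x$ is at most $P_x(y)/P_{-x}(y)$. ∎

### A.2. The estimator

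We need a substitute for orthogonality.

**Lemma 7.** *Let $f_1,\dots,f_M$ be real random variables. Suppose that $E_i(f_i^2)+M\,E_i(f_i)^2\le r^2$ for all $i$, where $E_i$ is expectation conditional on the other variables. Then, for any real coefficients $\lambda_I$,*
$$E\Bigl[\Bigl(\sum_{I\subseteq\{1,\dots,M\}}\lambda_I\prod_{i\in I}f_i\Bigr)^2\Bigr]\le e\sum_I\lambda_I^2r^{2|I|}.$$

*Proof.* Write the polynomial as $F+f_MG$, where $F$ and $G$ do not involve $f_M$. Since $2FG\,E_M(f_M)\le F^2/M+M\,E_M(f_M)^2G^2$, we have
$$E[(F+f_MG)^2]\le(1+1/M)\bigl[E(F^2)+r^2E(G^2)\bigr].$$
Repeat this for each remaining variable, and use $(1+1/M)^M\le e$. ∎

**Proof of Theorem 3.** Define
$$S:=\frac{\kappa^{L/2}}2,\quad D:=3\sqrt d\,\theta^{-L},\quad K:=\sqrt{qN},\quad\eta:=(L+1)\delta,\quad b:=\frac S{18N},\quad w:=\frac1{6\sqrt N}.$$
Then $2Db=w$, $w^2S=b/2$ and $1/(36N)\le b\le1/18$. The first hypothesis on $\delta$ implies $K^J\eta\le b/2$.

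For a gamble $f$ on $T_n$ and a node $s$, let $\|f\|_s^2$ and $\beta_s(f)$ be the largest values of
$$E_P(f^2\mid X_{T_n\setminus{\downarrow}s})\quad\text{and}\quad\bigl|E_P(f\mid X_{T_n\setminus{\downarrow}s})\bigr|,$$
over all $P\in\mathcal M_n(\pm1)$ and all conditioning values. Both $\|\cdot\|_s$ and $\beta_s$ are seminorms. We omit the subscript when $s=\square$. By Proposition 1(2), a copy $f^u$ of $f$ satisfies $\|f^u\|_u\le\|f\|$ and $\beta_u(f^u)\le\beta(f)$.

Call a gamble *local at $s$* if it depends only on $X_{m(s)}$ and $X_{{\downarrow}s}$. For a child $c$ of the root, let $[f]_c:=\|f\|_c+\sqrt d\,\beta_c(f)$.

*Step 1: averaging.* Let $u$ range over the nodes $l\le L$ levels below $c$. Let $f_u$ be local at $u$, with $\|f_u\|_u\le r$ and $\beta_u(f_u)\le\varepsilon$, and put $f:=(d\theta)^{-l}\sum_uf_u$. Lemma 7, applied conditionally on $X_{T_n\setminus{\downarrow}c}$ with $M=d^l$, gives $\|f\|_c\le2\kappa^{-l/2}r+2\theta^{-l}\varepsilon$. Hence
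$$\beta_c(f)\le\theta^{-L}\varepsilon,\qquad[f]_c\le2\kappa^{-l/2}r+D\varepsilon. \tag{3}$$

Let $Z_c$ be the sum of these averages over $l=0,\dots,L$, with $f_u=\xi_u$. It telescopes to
$$Z_c=(d\theta)^{-L}\sum_uX_u-\theta X_\square,$$
where $u$ is now $L$ levels below $c$. Since $|\xi_u|\le2$, Eqs. (1) and (3) give
$$\beta_c(Z_c)\le\theta^{-L}\eta,\qquad[Z_c]_c\le\sigma-2+D\eta. \tag{4}$$

*Step 2: flattening.* Write $x=X_\square$ and $H(v):=\Phi(\theta x+v_1,\dots,\theta x+v_d)-x$. A symmetric multi-affine polynomial is determined by its diagonal, so
$$H(v)=\sum_{j=q}^{2q-1}x^{j+1}c_j\theta^{-j}\binom dj^{-1}\sum_{|I|=j}\prod_{c\in I}v_c .$$
Let each $f_c$ be local at $c$, with $[f_c]_c\le r\le\sigma$. Lemma 7 and $\binom dj\ge(d/j)^j$ give
$$\|H(f)\|\le\Bigl(e\sum_jc_j^2(jr^2/\kappa)^j\Bigr)^{1/2}\le g(r)\le(r/\sigma)^qS. \tag{5}$$
Since $\binom{d-1}{j-1}=\frac jd\binom dj$, the same calculation gives $\|\partial_cH(f)\|\le\sqrt{2q/d}\;S/\sigma$.

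Now let $(f_c)$ and $(f'_c)$ be two such families. Changing one argument at a time expresses $H(f)-H(f')$ as a sum of $d$ terms $(f_c-f_c')\,\partial_cH$. Each derivative is evaluated at a mixture of the two families, and depends only on $X_{T_n\setminus{\downarrow}c}$. Conditioning on these variables yields
$$\beta\bigl(H(f)-H(f')\bigr)\le\frac{\sqrt{2qd}\,S}{\sigma}\max_c\beta_c(f_c-f_c')\le\frac K2\,\theta^L\max_c\beta_c(f_c-f'_c). \tag{6}$$

*Step 3: deleting innovations.* The error $R_{h,0}:=U_h-X_\square$ satisfies
$$R_{h+1,0}=H\bigl((Z_c+A_cR_{h,0})_c\bigr).$$
Define also
$$R_{0,j}:=0,\qquad R_{h+1,j+1}:=H\bigl((A_cR_{h,j})_c\bigr).$$
Let $t_0:=1$ and $t_j:=\max\{2^{-q^j},w^2\}$ for $j\ge1$. By the choice of $J$, we have $t_J=w^2$. We claim that, for all $h$ and $0\le j\le J$,
$$\beta(R_{h,0})\le b,\qquad\|R_{h,j}\|\le t_jS,\qquad\beta(R_{h,0}-R_{h,j})\le K^j\eta. \tag{7}$$

This is trivial for $h=0$. Suppose it holds for $h$. Then $\beta(R_{h,j})\le2b$, so (3) and (4) give
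$$[Z_c+A_cR_{h,0}]_c\le\sigma-1+D(\eta+b)\le\sigma,\qquad[A_cR_{h,j}]_c\le t_j+w\le\sigma.$$
By (5), $\|R_{h+1,0}\|\le S$. For $j<J$, Eq. (5) and $\sigma\ge4$ give
$$\|R_{h+1,j+1}\|\le\bigl(\tfrac12\max\{t_j,w\}\bigr)^qS\le t_{j+1}S .$$
Next, (3), (4) and (6) give
$$\beta(R_{h+1,0}-R_{h+1,j+1})\le\tfrac K2(\eta+K^j\eta)\le K^{j+1}\eta .$$
Finally,
$$\beta(R_{h+1,0})\le\beta(R_{h+1,0}-R_{h+1,J})+\|R_{h+1,J}\|\le K^J\eta+w^2S\le b .$$
This proves (7).

*Step 4: a bounded rule.* Let $C:=(1+S)^2$. For every $P\in\mathcal M_{h(L+1)}(x)$, we have $xE_P(U_h)\ge1-b$ and $E_P(U_h^2)\le C$. Clipping $U_h$ to $[-C,C]$ changes it by at most $U_h^2/(4C)$, and so changes its mean by at most $1/4$. Dividing the clipped gamble by $C$ shows that $\alpha_{h(L+1)}\ge1/(2C)$ for all $h$. Since $\alpha_n$ is non-increasing, the root is reconstructible.

*Step 5: strong independence.* Now take all maxima over Bayesian trees only. The second hypothesis on $\delta$ implies $\eta\le b$. Steps 1 and 2 remain valid.

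Suppose that $\|R_{h,0}\|\le S$ and $\beta(R_{h,0})\le b$. As before, $\|R_{h+1,0}\|\le S$. The gambles $f_c:=Z_c+A_cR_{h,0}$ are now independent given the root, so
$$E_P(R_{h+1,0})=H\bigl((E_Pf_c)_c\bigr).$$
The constants $E_Pf_c$ satisfy $[E_Pf_c]_c\le2Db=w$. By (5), $\beta(R_{h+1,0})\le w^2S\le b$. Induction and Step 4 complete the proof. ∎

### A.3. Hiding the root

We begin with two preliminary estimates. For mass functions $P$ and $Q$, let $\mathsf h^2:=\sum(\sqrt P-\sqrt Q)^2$. Term-by-term comparison gives $\mathsf h^2/2\le a(P,Q)^2\le\mathsf h^2$. Since $1-\mathsf h^2/2$ is multiplicative over products, $\mathsf h^2$ is subadditive, and so
$$a(P^{\otimes d},Q^{\otimes d})\le\sqrt{2d}\;a(P,Q). \tag{8}$$
In particular, $\|\Delta_k\|_{\pi_k}\le a_k$ for all $k$.

The *maximal correlation* of two finite random variables is the operator norm of conditional expectation between their centred $L^2$ spaces. It is symmetric in the two variables. By Witsenhausen's theorem [17], it is unchanged when the pair is replaced by $d$ independent copies.

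**Lemma 8.** *The maximal correlation between a $k$-seed of either type and the observations $O$ is at most $\varrho:=\sqrt2\,a_0$. Consequently, the effect $\gamma$ of a centred gamble $\psi$ on $d$ independent $k$-seeds of type $y$ satisfies $\|\gamma\|_{W_{k+1,y}}\le\varrho\|\psi\|_2$.*

*Proof.* An effect divided by the law of $O$ is the conditional expectation of the gamble given $O$. So the second statement follows from the first by Witsenhausen's theorem.

For $k=0$ and type $x$, every centred gamble is a multiple of
$$\varphi^\circ_x(\omega):=\frac{\omega-\theta x}{1-\theta^2}.$$
This gamble has variance at least $1$. Its effect is $\Delta_0$, and $\|\Delta_0\|_{V_{0,x}}\le\varrho$.

Suppose the claim holds for $k$, and consider a $(k+1)$-seed of type $x$ at a node $c$. Let $p_y:=(1+\theta xy)/2$. For any gamble $f$ on the observations,
$$E(f\mid\omega)=\sum_yp_yF_y(\omega^y),\qquad F_y(\omega^y):=E(f\mid X_c=y,\omega^y).$$
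The lists $\omega^+$ and $\omega^-$ are independent. The induction hypothesis and Witsenhausen's theorem therefore give
$$\operatorname{Var}E(f\mid\omega)=\sum_yp_y^2\operatorname{Var}F_y\le\varrho^2\sum_yp_y\operatorname{Var}(f\mid X_c=y)\le\varrho^2\operatorname{Var}f .\qquad∎$$

**Proof of Proposition 4.** For $i=0$, we always take $\Gamma_{k,0}=0$ and $\varphi_{k,0,x}=0$. For $k=0$ and $i\ge1$, we take $\varphi^\circ_x$, whose effect is $\Delta_0$ and whose cost is at most $8/3$.

Suppose the statement holds for $k$ and all $i$. Fix $i\ge1$, and let $\ell:=i\lceil40\kappa\rceil$, so that
$$38\kappa+2i\le\ell\le41\kappa i .$$
Fix $y=\pm1$. Abbreviate $B:=B_k$, $\Gamma_j:=\Gamma_{k,j}$, $\varphi_j:=\varphi_{k,j,y}$ and $Q:=W_{k+1,y}$. We first construct a centred gamble on $\omega^y=(\omega_1,\dots,\omega_d)$ whose effect approximates $Q-\pi_k^{\otimes d}$.

*Step 1: a generating polynomial.* For complex $z$, let
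$$\Gamma(z):=\sum_{j=1}^{\ell}(\Gamma_j-\Gamma_{j-1})z^j+(\Delta_k-\Gamma_\ell)z^{\ell+1},$$
$$F(z):=\bigl(V_{k,y}-\theta y\,\Gamma(z)\bigr)^{\otimes d}=\sum_jF_jz^j .$$
Then $F(0)=Q$ and $F(1)=\pi_k^{\otimes d}$.

The coefficient of $z^j$ in $\Gamma(z)$ has $\pi_k$-norm at most $5\cdot4^{-j}a_k$. So $\|\Gamma(z)\|_{V_{k,y}}^2\le50a_k^2$ for $|z|=2$. Since $\Gamma(z)$ has total mass zero and $a_k\le1$, on this circle
$$\|F(z)-Q\|_Q^2=\bigl(1+\theta^2\|\Gamma(z)\|^2_{V_{k,y}}\bigr)^d-1\le e^{50\kappa a_k^2}-1\le e^{50\kappa}a_k^2 .$$
Cauchy's estimate gives $\|F_j\|_Q\le2^{-j}e^{25\kappa}a_k$ for $j\ge1$. Hence
$$\Bigl\|\pi_k^{\otimes d}-\sum_{j=0}^\ell F_j\Bigr\|_Q\le2^{-\ell}e^{25\kappa}a_k. \tag{9}$$

*Step 2: realising the partial sum.* Let
$$\varphi_z:=\sum_{j=1}^\ell(\varphi_j-\varphi_{j-1})z^j,\qquad\Psi_z:=\prod_{c=1}^d\bigl(1-\theta y\,\varphi_z(\omega_c)\bigr).$$
By independence, $E(\Psi_z)=1$, and the effect of $\Psi_z$ agrees with $F(z)$ modulo $z^{\ell+1}$. Let $\Psi^*$ be the sum of the coefficients of $z^0,\dots,z^\ell$ in $\Psi_z$. It has mean $1$ and effect $\sum_{j\le\ell}F_j$. Moreover,
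$$\Psi^*=\operatorname*{avg}_{|z|=1/(4B)}\Bigl(\Psi_z\sum_{j=0}^\ell z^{-j}\Bigr). \tag{10}$$
On this circle, $|\sum_{j\le\ell}z^{-j}|\le2(4B)^\ell$ and $|\varphi_z|_k\le\sum_{j\ge1}2\cdot4^{-j}\le1$.

*Step 3: clipping.* Let $\Pi$ be the radial projection of $\mathbb C$ onto the closed disc of radius $M:=(8B)^\ell$. Define $\tilde\Psi$ by replacing $\Psi_z$ with $\Pi(\Psi_z)$ in (10). It is real by conjugate symmetry.

We first bound its cost. Flipping one sign changes one factor of $\Psi_z$ by at most $\theta^{k+1}$, and every factor has modulus at least $1/2$. So the two values $v,v'$ of $\Psi_z$, labelled such that $|v|\le|v'|$, satisfy $|v'-v|\le2\theta^{k+1}|v|$.

With $t:=\min\{1,M/|v|\}$, we have $\Pi(v)=\Pi(tv)$ and $\Pi(v')=\Pi(tv')$. As $\Pi$ is $1$-Lipschitz, it follows that $|\Pi(v')-\Pi(v)|\le2M\theta^{k+1}$. Thus $|\Pi(\Psi_z)|_{k+1}\le2M$, and
$$|\tilde\Psi|_{k+1}\le4(32B^2)^\ell. \tag{11}$$

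Next, we bound the clipping error. If $u$ is a centred complex random variable with $|u|\le\theta\le1/2$, then
$$E|1+u|^4=1+2E|u|^2+E\bigl[(2\operatorname{Re}u+|u|^2)^2\bigr]\le1+9\theta^2 .$$
So $E|\Psi_z|^4\le e^{9\kappa}$. Since $|v-\Pi(v)|\le|v|^2/M$, we obtain
$$\|\tilde\Psi-\Psi^*\|_2\le2(4B)^\ell e^{5\kappa}/M=2^{1-\ell}e^{5\kappa}. \tag{12}$$

Let $\psi_y:=E(\tilde\Psi)-\tilde\Psi$, and let $\gamma_y$ be its effect. The difference $\psi_y-(1-\Psi^*)$ is the centred version of $\Psi^*-\tilde\Psi$. Lemma 8, Eqs. (9) and (12), and $a_0\le a_k$ now give
$$\bigl\|\gamma_y-(W_{k+1,y}-\pi_k^{\otimes d})\bigr\|_{W_{k+1,y}}\le2^{-\ell}\bigl(e^{25\kappa}+2\sqrt2\,e^{5\kappa}\bigr)a_k\le2^{1-\ell}e^{25\kappa}a_k. \tag{13}$$

*Step 4: combining the two values of $y$.* Define
$$\varphi_{k+1,i,x}(\omega):=\sum_{y=\pm1}\frac{y\,\psi_y(\omega^y)}{1+\theta xy}.$$
This gamble is centred. The list $\omega^y$ is used with probability $(1+\theta xy)/2$. When it is not used, $\psi_y(\omega^y)$ is independent of the observations and contributes nothing. So the effect is $\Gamma_{k+1,i}:=(\gamma_+-\gamma_-)/2$, for both types $x$.

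When we subtract the two instances of (13), the terms $\pi_k^{\otimes d}$ cancel. Using $\pi_{k+1}\ge W_{k+1,y}/2$, we get
$$\|\Delta_{k+1}-\Gamma_{k+1,i}\|_{\pi_{k+1}}\le2^{3/2-\ell}e^{25\kappa}a_k\le2^{38\kappa-\ell}a_k\le4^{-i}a_{k+1}.$$
By (11) and $B\ge32$, the cost is at most $32(32B^2)^\ell\le B^{4\ell}\le B_{k+1}^{\,i}$. ∎

**Proof of Theorem 5.** The hypothesis implies $\theta\le1/2$. Let $W$ be the pair of leaf marginals of any $Q_\pm\in\mathcal M_h(\pm1)$. We construct elements of $\mathcal M_{h+k+1}(\pm1)$ whose pair of leaf marginals $W'$ satisfies $a(W')\le a(W)/2$. Iterating from depth $n\bmod(k+1)$ then proves the theorem.

Take $i:=(k+1)\lceil\kappa\rceil\le2^{k+1}\kappa$. Then
$$\log B_k^{\,i}\le7\kappa(328\kappa)^k\le\log(1/\theta)-\log2 .$$
Hence $\tau_x:=1-\theta x\,\varphi_{k,i,x}$ has mean $1$, takes values in $[1/2,3/2]$, and satisfies $\operatorname{Lip}\tau_x\le\theta^k/2$.

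On $T_{k+1}$, set $X_\square=x$. Give the children of the root independent $k$-seeds of type $x$, each with its law reweighted by $\tau_x$. Generate the variables as in Section 4.2. We check that (1) holds.

The non-terminal variables form a precise tree and are independent of the seeds. For a non-terminal $s\ne\square$, the leaves outside ${\downarrow}s$ are functions of the seeds and of the non-terminal variables outside ${\downarrow}s$. So the conditional mean in (1) is zero.

For a leaf $s$, condition on all non-terminal variables, and on all seed signs except the one that $s$ reads. This determines $X_{T_{k+1}\setminus\{s\}}$. Before reweighting, the remaining sign has probabilities $p_\pm=(1\pm\theta X_{m(s)})/2$. Its two weights $t_\pm\ge1/2$ differ by at most $\theta^k/2$. Its mean therefore changes by
$$\frac{2p_+p_-|t_+-t_-|}{p_+t_++p_-t_-}\le\frac{\theta^k}2\le\delta .$$
Averaging gives (1).

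Now graft $Q_\pm$ onto the leaves, using Proposition 1(3). The resulting leaf marginals are
$$W'_x=\bigl(\pi_k+\theta x(\Delta_k-\Gamma_{k,i})\bigr)^{\otimes d}.$$
By (8), Proposition 4 and $4^{\kappa}\ge2\sqrt{2\kappa}$,
$$a(W')\le\sqrt{2\kappa}\;4^{-i}a_k\le4^{-i}(2\kappa)^{(k+1)/2}a(W)\le a(W)/2 .\qquad∎$$

### A.4. The critical imprecision

**Proof of Theorem 6.** *Statement 1.* If $\kappa\le1$, the total variation distance between the two leaf marginals of the precise tree tends to zero [4, 5]. Hence $\alpha_n\to0$ for every $\delta$.

If $\kappa>1$, take $q=2$, which is allowed because $d\ge3$. Then $g(\sigma)$ depends only on $\kappa$, so Theorem 3 applies with some $L$ that depends only on $\kappa$. This gives $\delta_{\rm epi}>0$.

*Statement 2.* With the same choice, $J=O(\log\log d)$. Theorem 3 gives $\delta_{\rm epi}\ge d^{-O(\log\log d)}$ and $\delta_{\rm str}\ge d^{-O(1)}$. Also, $\delta_{\rm str}\le\theta=\sqrt{\kappa/d}$, because for $\delta\ge\theta$ all variables may be independent and uniform.

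For the remaining bound, apply Theorem 5 with
$$k:=\Bigl\lfloor\frac{\log\log(1/\theta)}{\log(328\kappa)}\Bigr\rfloor-1 .$$
In the regimes of both statements 2 and 3, we have $k\to\infty$ and $\log(1/\theta)\sim\frac12\log d$. Therefore
$$\log\frac1{\delta_{\rm epi}}\ge k\log\frac1\theta=(1+o(1))\frac{\log d\,\log\log d}{2\log(328\kappa)}. \tag{14}$$

*Statement 3.* Take $L=0$ and $q=\lfloor\kappa/7200\rfloor$. For large $\kappa$, we have $q\ge2$, $2q-1\le d$ and $\sigma\le10$.

Write $p'(t)=C_q(1-t^2)^{q-1}$. Since $\int_0^1(1-t^2)^{q-1}\,dt\ge1/q$, we have $C_q\le q$. Integrating $p'(1+u)=C_q(-u)^{q-1}(2+u)^{q-1}$ gives $\sum_j|c_j|\le3^{q-1}$. As $\sigma\sqrt{2q/\kappa}\le1/6$, it follows that
$$g(\sigma)\le2\cdot3^{q-1}6^{-q}\le\tfrac12 .$$
So Theorem 3 applies with $N=d$. It gives $\delta_{\rm str}\ge1/(36d)$ and
$$\log\frac1{\delta_{\rm epi}}\le\log(72d)+\tfrac12\bigl\lceil\log_q\log_2(36d)\bigr\rceil\log(qd)=(1+o(1))\frac{\log d\,\log\log d}{2\log\kappa}.$$
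Since $\kappa\to\infty$, this matches (14). ∎
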